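# CONJUGATE POINTS AND STATE CONSTRAINTS THAT EXERT NO FORCE

Claude

*Autonomous unpublished manuscript*

**An extremal of a smooth fixed end point problem in $N\ge2$ variables, satisfying the strengthened Weierstrass condition, is subjected to state constraints whose multipliers vanish, at most one being active at a time. One suitably turning constraint makes any such extremal a proper strong minimum, however many conjugate points it has. When the curvature term of the second variation is the identity and $N=2$, the supremum of the lengths of minimizing arcs is found explicitly in terms of a bound on the rate of turning. It is infinite exactly when that bound is at least $1.8366\ldots$. In $N$ variables the critical rate has the exact order $N^{3/4}$.**

## 1. Introduction.

We deal with absolutely continuous arcs
$$a:\quad x(t)\in\mathbb R^N,\qquad 0\le t\le T,\qquad N\ge2,$$
which join two given points and obey
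$$\psi^\alpha(t,x(t))\le0,\qquad \alpha=1,\dots,m.\tag{1}$$
The quantity to be minimized is
$$I(a)=\int_0^TL(t,x(t),\dot x(t))\,dt.\tag{2}$$

Russak [10] gives a sufficiency theorem for a class of control problems containing this one. As we show in §2, his hypotheses force the multipliers of (1) to have zero density and allow only one active constraint at a time. His theorem is thus about a free extremal which touches the boundary without pressing on it. The constraint enters only by confining each variation, at each time of contact, to a half space. A quadratic form which is positive on a half space is positive everywhere, so one may doubt that such a constraint is of any help. We ask: *how far past a conjugate point can it keep an extremal minimizing?*

The answer depends on how fast the half space turns. We prove a comparison theorem of the Sturm–Bonnet type, valid for every $N\ge2$ and sharp for $N=2$. We then show that the rate needed to sustain arcs of every length grows like $N^{3/4}$. If the variations had to be tangent to the boundary, as they do when the multiplier density is positive, the corresponding rate would be $\sqrt{N-1}$.

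Second order conditions allowing nonzero multipliers are given in [2] and [3]. They reduce optimality to the sign of a form on a cone. Dmitruk [4] and Kawasaki and Zeidan [6] develop conjugate point theory for cones and for state inequalities, and Alexander, Berg and Bishop [1] treat Jacobi fields in manifolds with boundary. That a one-sided support can raise a buckling load is familiar from eigenvalue problems for variational inequalities [8]. I know of no earlier estimate of the length of a minimizing arc in terms of the turning of the constraint. The lower bound $N^{3/4}$ uses a theorem of Nazarov, published in [5], on curves whose convex hull contains a ball.

## 2. Assumptions.

Fix an arc $a_0$ satisfying (1), with $x_0(t)$ of class $C^\infty$. The functions $L(t,x,p)$ and $\psi^\alpha(t,x)$ are $C^\infty$ for $(t,x)$ near $a_0$ and all $p$. Put
$$S^\alpha=\{t:\psi^\alpha(t,x_0(t))=0\},\qquad S=\bigcup S^\alpha,\qquad \ell(v)=\min(|v|,|v|^2).$$
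Derivatives written without arguments are taken along $a_0$. We assume throughout:

(i) $x_0$ satisfies the Euler equation $\frac d{dt}L_p=L_x$.

(ii) For some $c_0>0$, all $(t,x,p)$ near $(t,x_0(t),\dot x_0(t))$ and all $q$,
$$E(t,x,p,q)\equiv L(t,x,q)-L(t,x,p)-L_p(t,x,p)\cdot(q-p)\ge c_0\,\ell(q-p).$$

(iii) The sets $S^\alpha$ are pairwise disjoint, and $\psi^\alpha_x\ne0$ on $S^\alpha$.

A single constraint with $S=[0,T]$ will be called a *wall*.

To see why these assumptions arise from [10], use the notation of that paper for a moment. There $\phi^\alpha$ is the total derivative of $\psi^\alpha$, the gradients $\phi^\alpha_p$ are independent, and the multipliers $\mu_\alpha$ are $C^1$. At an interior time, its hypothesis (vc) implies
$$E_G(t,x_0,p_0,q)\ge b\,\Big|\sum_\alpha\dot\mu_\alpha\,\phi^\alpha\big(1+(\phi^\alpha)^2\big)^{-1/2}\Big|,\qquad \phi^\alpha=\phi^\alpha(t,x_0,q),$$
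whenever $q$ is near $p_0$ and $\phi^\alpha\le0$ for the active indices. Suppose $\dot\mu_\alpha(t)\neq0$. Choose $q=p_0+O(s)$ which changes $\phi^\alpha$ from $0$ to $-s$ and leaves the others fixed. The left side is $O(s^2)$ and the right side is of exact order $s$, which is impossible. So $\dot\mu\equiv0$. For the problem (1), (2), the adjoint equation of [10] then becomes (i), and its index and rank hypotheses give (iii). The rest of this paper does not depend on this observation.

The second variation is
$$J=\int_0^T\big(\dot\xi\cdot P\dot\xi+2\dot\xi\cdot Q\xi+\xi\cdot R\xi\big)\,dt,\qquad \xi\in H^1_0(0,T),\tag{3}$$
where $P=L_{pp}$, $Q=L_{px}$, $R=L_{xx}$. By (ii), $P>0$. Let
$$\dot\Phi=-\tfrac12P^{-1}(\dot P+Q-Q^{\mathsf T})\Phi,\qquad \Phi(0)=P(0)^{-1/2}.$$
Then $\Phi^{\mathsf T}P\Phi$ is the identity and $\Phi^{\mathsf T}(P\dot\Phi+Q\Phi)$ is symmetric. The substitution $\xi=\Phi\eta$ and an integration by parts therefore give
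$$J(\eta)=\int_0^T\big(|\dot\eta|^2-\eta\cdot K(t)\eta\big)\,dt\tag{4}$$
with $K$ symmetric. We call $K$ the *curvature*. Any smooth frame $\Phi$ which produces the form (4) will serve equally well. Inequalities such as $K\ge k^2$ are meant in the sense of quadratic forms, for all $t$, and $k$ is always positive.

For $t\in S^\alpha$ the inner unit normal is
$$n(t)=-\Phi^{\mathsf T}\psi^\alpha_x/|\Phi^{\mathsf T}\psi^\alpha_x|.$$
The *twist* of the constraints is the least $\omega\ge0$ such that the angle between $n(s)$ and $n(t)$ is at most $\omega|s-t|$ for all $s,t\in S$. For a wall it is $\max|\dot n|$. By following shortest great circle arcs across the gaps of $S$, we can extend $n$ to an $\omega$-Lipschitz curve on the unit sphere, defined for all real $t$. Conversely, every smooth unit vector $n(t)$ is the normal of a wall, namely
$$\psi(t,x)=-n(t)\cdot\Phi(t)^{-1}(x-x_0(t)).\tag{5}$$

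## 3. Statement of the main results and definition of the critical length.

Let $k_*=0.54448\ldots$ be the root of
$$\arcsin k+\tfrac{3\pi}2k=\pi.\tag{6}$$
For $0<k<1$ put $\kappa=\sqrt{1-k^2}$. The equation
$$k(\pi+\beta)+\arcsin(k\sin\beta)=\pi\tag{7}$$
has a root $\beta\in(0,\pi/2)$ if and only if $k>k_*$, and the root is unique. Define
$$\tau(k)=\begin{cases}\pi/k,&k\ge1,\\[2pt] \pi+\beta+\kappa^{-1}\operatorname{arsinh}(\kappa\tan\beta),&k_*<k<1,\\[2pt] \infty,&0<k\le k_*.\end{cases}\tag{8}$$
Since $\beta\to0$ as $k\uparrow1$, the function $\tau$ is continuous on $(k_*,\infty)$. For $\omega>0$ the *critical length* is
$$T_*(k,\omega)=\omega^{-1}\tau(k/\omega).$$
It has the classical value $\pi/k$ for $\omega\le k$. It is infinite exactly when $\omega/k\ge1/k_*=1.8366\ldots$.

As usual, a weak minimum refers to a $C^1$ neighborhood of $a_0$, and a proper strong minimum is a strict minimum in a uniform neighborhood.

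**THEOREM 3.1.** *Let $K\ge k^2$ and let the twist be at most $\omega$. If $a_0$ is a weak minimum, then $T\le T_*(k,\omega)$.*

**THEOREM 3.2.** *Let $N=2$ and $K\le k^2$, and let the constraint be a wall with $|\dot n|\ge\omega>0$. If $T<T_*(k,\omega)$, then $a_0$ is a proper strong minimum.*

Both theorems apply to $L=\frac12(|p|^2-k^2|x|^2)$, $x_0=0$, $\psi=-x^1\cos\omega t-x^2\sin\omega t$. So neither bound can be improved when $N=2$. In high dimensions a much faster twist is needed.

**THEOREM 3.3.** *There are absolute constants $c,C>0$ with the following properties.*

(a) *If $K\ge k^2$, the twist $\omega$ is at most $ckN^{3/4}$, and $a_0$ is a weak minimum, then*
$$T\le\frac\pi k\Big(1+\frac{C\omega^4}{k^4N^3}\Big).$$

(b) *If $a_0$ satisfies* (i) *and* (ii) *and $K\le k^2$, then, whatever $T$ may be, there is a wall* (5) *of twist at most $CkN^{3/4}$ for which $a_0$ is a proper strong minimum.*

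Part (b) covers every extremal satisfying (ii), since $K$ is bounded. For curvature equal to the identity, let $\omega_N$ be the infimum of the bounds on the twist which permit minimizing arcs of every length. The three theorems give
$$\omega_2=1/k_*,\qquad cN^{3/4}\le\omega_N\le CN^{3/4}.\tag{9}$$

The total amount of turning needed, in contrast to its rate, does not grow with $N$.

**THEOREM 3.4.** *Let $a_0$ satisfy* (i) *and* (ii)*, and let $j\ge1$.*

(a) *Suppose that $j$ points cut $[0,T]$ into intervals on each of which $J$ is positive definite for zero end values. For every $\epsilon>0$ there is a wall with $\int_0^T|\dot n|\,dt<\pi j+\epsilon$ for which $a_0$ is a proper strong minimum.*

(b) *If $K\ge k^2$, $T>j\pi/k$, and $a_0$ is a weak minimum for a wall, then $\int_0^T|\dot n|\,dt>\pi j$.*

Finally, minima which extend past a conjugate point cannot be established by a $C^2$ invariant integral.

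**THEOREM 3.5.** *Suppose that a $C^2$ function $W(t,x)$ satisfies $L\ge W_t+W_x\cdot p$ at all $(t,x,p)$ near $a_0$ for which* (1) *holds, with equality along $a_0$. Then $J\ge0$ on all of $H^1_0(0,T)$.*

These results apply to geodesics. Let $\gamma$ be a unit speed geodesic of a Riemannian manifold of dimension $N+1$ which lies in the smooth boundary of a domain, and let $I$ be the energy in Fermi coordinates. Take $\Phi$ parallel and orthonormal. The component $\eta_0$ along $\dot\gamma$ is unconstrained and contributes only $\int\dot\eta_0^2$ to $J$. Hence the proofs below apply to the $N$ normal components. The bounds on $K$ become bounds on sectional curvature, and $|\dot n|$ is the length of the image of $\dot\gamma$ under the shape operator of the boundary.

For example, take $\gamma(t)=(e^{it},0)$ in $S^3\subset\mathbb C^2$, with the constraint $\operatorname{Re}(z_2\bar z_1^{\,\omega})\ge0$ for a positive integer $\omega$. The wall is one of Lawson's helicoids [7], and $n=(0,e^{i\omega t})$. For $\omega=1$, the Clifford torus, $\gamma$ ceases to minimize after length $\pi$. For $\omega=2$ it is a proper strong minimum after any number of circuits.

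## 4. Reduction to the second variation.

Call $\eta\in H^1_0(0,T)$ *admissible* if $n\cdot\eta\ge0$ on $S$. Equivalently, $\psi^\alpha_x\cdot\xi\le0$ on each $S^\alpha$. The next lemma is the case of zero multipliers of the conditions in [9] and [10]. We include a proof, using the indirect method of Hestenes for the second part.

**LEMMA 4.1.** *If $a_0$ is a weak minimum, then $J\ge0$ for all admissible variations. If $J>0$ for all non-null admissible variations, then $a_0$ is a proper strong minimum.*

*Proof.* By (iii) there is a smooth field $Z(t)$ with $\psi^\alpha_x\cdot Z\le-1$ on each $S^\alpha$. For all small $s\ge0$ and all $t$, the point $x_0(t)+sZ(t)$ satisfies (1).

Let $\xi$ be admissible. Multiplication by a nonnegative cutoff preserves admissibility, so in proving $J\ge0$ we may suppose that $\xi$ has compact support in $(0,T)$. Take a smooth $\chi\ge0$ of compact support which equals $1$ near that of $\xi$. Given $\delta>0$, let $\tilde\xi$ be a sufficiently close mollification of $\xi$, and put $\xi_\delta=\tilde\xi+\delta\chi Z$. On $S^\alpha\cap\operatorname{supp}\tilde\xi$ we have $\psi^\alpha_x\cdot\xi_\delta<0$, and off that support $\xi_\delta$ is a nonnegative multiple of $Z$. So $x_0+\epsilon\xi_\delta$ satisfies (1) for small $\epsilon>0$. The first variation vanishes by (i), whence $J\ge0$ at $\xi_\delta$. Letting $\xi_\delta\to\xi$ in $H^1$ proves the first statement.

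Next suppose that arcs $x_0+h_r$ satisfy (1) and the end conditions, cost no more than $a_0$, and have $0<\epsilon_r=\max|h_r|\to0$. By (i) and Taylor's theorem,
$$0\ge\int\Big[E(t,x_0+h_r,\dot x_0,\dot x_0+\dot h_r)+\dot h_r\cdot Qh_r+\tfrac12h_r\cdot Rh_r\Big]dt+O\Big(\epsilon_r^3+\epsilon_r^2\int|\dot h_r|\Big).\tag{10}$$
Hence $c_0\int\ell(\dot h_r)\le A\epsilon_r^2+A\epsilon_r\int|\dot h_r|$ for a constant $A$. Now $|v|\le\delta+\ell(v)/\delta$ when $0<\delta\le1$. Taking $\delta=2A\epsilon_r/c_0$ gives $\int\ell(\dot h_r)=O(\epsilon_r^2)$.

Write $\dot h_r/\epsilon_r=u_r+v_r$, where $u_r$ is the restriction to the set $|\dot h_r|\le\sqrt{\epsilon_r}$. Then $u_r$ is bounded in $L^2$, and $\int|v_r|=O(\sqrt{\epsilon_r})$. Along a subsequence, $h_r/\epsilon_r$ converges uniformly to some $\xi\in H^1_0$, and $u_r\to\dot\xi$ weakly. This $\xi$ is admissible and $\max|\xi|=1$.

The function $E$ in (10) is at least $\frac12(1-o(1))\epsilon_r^2\,u_r\cdot Pu_r$. Dividing (10) by $\epsilon_r^2$ and using weak lower semicontinuity, we get $J\le0$ at $\xi$. This proves the second statement.

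## 5. The uniformly turning half plane.

Let $\mathcal C_T$ be the cone of complex functions $\zeta\in H^1_0(0,T)$ with $\operatorname{Re}(\zeta e^{-it})\ge0$, and put
$$J_k(\zeta)=\int\big(|\dot\zeta|^2-k^2|\zeta|^2\big)dt.$$
Where $\zeta\ne0$ we write $\zeta=re^{i\theta}$, choosing $\theta$ so that the *lag* $d=t-\theta$ lies in $[-\pi/2,\pi/2]$. We shall show that $J_k$ first fails to be positive on $\mathcal C_T$ at $T=\tau(k)$.

For $0<k<1$ and any $\beta\in(0,\pi/2)$ set
$$a(\beta)=\frac{\pi-\arcsin(k\sin\beta)}k,\qquad b(\beta)=\frac{\operatorname{arsinh}(\kappa\tan\beta)}{2\kappa},\qquad \sigma(\beta)=\cot\beta+\sqrt{\cot^2\beta+\kappa^2}.$$
As $\beta$ increases, $a-\beta$ decreases strictly from $\pi/k$, $b$ increases, and $\sigma$ decreases from $\infty$ to $\kappa$. Both $\sigma$ and $\kappa\coth\kappa b$ are positive solutions of $X-\kappa^2/X=2\cot\beta$, so
$$\sigma=\kappa\coth\kappa b.\tag{11}$$
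Equation (7) says that $a-\beta=\pi$, and at its root $\tau(k)=a+2b$.

**LEMMA 5.1.** *Let $\zeta_\beta$ solve $\ddot\zeta+k^2\zeta=0$ with $\zeta(0)=1$, $\dot\zeta(0)=\sigma(\beta)+i$, and let $r=|\zeta_\beta|$. Then the argument of $\zeta_\beta$ has derivative $r^{-2}$, $r\ge1$ on $[0,a]$, and $\dot r(a)=-\sigma$. The positive times at which $r=1$ and $\dot r<0$ are $a+j\pi/k$, $j=0,1,\dots$. At these times the argument equals $\beta+j\pi$.*

*Proof.* We have $ka<\pi$, $\sin ka=k\sin\beta$ and $\sigma\sin\beta=\cos\beta-\cos ka$. Therefore
$$\zeta_\beta(s)=\frac{\sin k(a-s)+e^{i\beta}\sin ks}{\sin ka}.$$
The quantity $\operatorname{Im}(\bar\zeta_\beta\dot\zeta_\beta)$ is constant and equals $1$, which gives the derivative of the argument. The argument increases by $\beta$ on $[0,a]$. It increases by $\pi$ on every interval of length $\pi/k$, since the orbit is an ellipse centered at $0$. As $r(a-s)=r(s)$,
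$$r^2=1+B\big(\cos k(2s-a)-\cos ka\big)$$
for a constant $B$. Since $\dot r(0)=\sigma>0$, we have $B>0$. The remaining statements follow.

**LEMMA 5.2.** *If $k>k_*$, there are Lipschitz functions $r,\theta$ on $[0,\tau(k)]$, with $r$ positive inside and zero at the ends, such that $|t-\theta|\le\pi/2$ and $J_k(re^{i\theta})=0$.*

*Proof.* For $k\ge1$ take $r=\sin kt$ and $\theta=\pi/(2k)$. For $k<1$ let $\beta$ be the root of (7), and put
$$\zeta(t)=\begin{cases}\dfrac{\sinh\kappa t}{\sinh\kappa b}\,e^{i(t+\pi/2)},&0\le t\le b,\\[8pt] e^{i(b+\pi/2)}\zeta_\beta(t-b),&b\le t\le b+a,\\[4pt] \dfrac{\sinh\kappa(\tau-t)}{\sinh\kappa b}\,e^{i(t-\pi/2)},&b+a\le t\le\tau.\end{cases}$$
On the middle interval $\dot d=1-r^{-2}\ge0$, and $d$ increases by $a-\beta=\pi$. Thus the pieces match and $|d|\le\pi/2$.

Each outer piece contributes $\int(\dot r^2+\kappa^2r^2)\,dt=\kappa\coth\kappa b$ to $J_k$. The middle piece contributes $[r\dot r]_b^{b+a}=-2\sigma$. The total is zero by (11).

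**LEMMA 5.3.** *If $T<\tau(k)$, then $J_k(\zeta)>0$ for every non-null $\zeta\in\mathcal C_T$.*

*Proof.* For $k\ge1$ this is Wirtinger's inequality, so let $k<1$.

Let $\lambda(T)$ be the minimum of $\int|\dot\zeta|^2/\int|\zeta|^2$ on $\mathcal C_T\setminus\{0\}$. It is attained, nonincreasing in $T$, and at least $(\pi/T)^2$. It is continuous from the right by weak compactness, and from the left by the use of cutoffs. Suppose $\lambda(T)\le k^2$. Let $T_0\le T$ be the first value with $\lambda(T_0)=k^2$, and let $\zeta$ be a minimizer for $T_0$. We must show that $T_0\ge\tau(k)$.

The problem is invariant under a translation of $t$ combined with a rotation. An interior zero would split $\zeta$ into two parts, one of which has quotient at most $k^2$ on a shorter interval. Hence $r>0$ on $(0,T_0)$.

*The Euler equations.* Write $\zeta=(y+iz)e^{it}$. The constraint is $y\ge0$, and
$$J_k=\int\big(\dot y^2+\dot z^2+4y\dot z+\kappa^2(y^2+z^2)\big)dt.$$
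Thus
$$\ddot y=2\dot z+\kappa^2y-\rho,\qquad \ddot z=-2\dot y+\kappa^2z,\tag{12}$$
where $\rho$ is a nonnegative measure carried by the interior zeros of $y$. We call these zeros *contacts*.

The second equation shows that $\dot z$ is continuous on $[0,T_0]$, so $\ddot y$ is bounded above. In particular $\dot y$ can only jump downward. Since $y\ge0$, both one-sided derivatives vanish at a contact. Off the contacts $\ddot y$ is bounded. It follows that $\dot y$ is Lipschitz, $\rho$ is a bounded function, and $\rho\dot y=0$.

By (12), the quantity
$$e=\dot y^2+\dot z^2-\kappa^2r^2=\dot r^2+r^2\dot d^{\,2}-\kappa^2r^2\tag{13}$$
is constant, and it equals $|\dot\zeta|^2$ at either end. If $e$ were zero, then $|\dot r|\le\kappa r$ would force $r\equiv0$. So $e>0$. The angular momentum $M=\operatorname{Im}(\bar\zeta\dot\zeta)$ satisfies
$$r^2\dot d=r^2-M,\qquad \dot M=\rho z=-\rho r\sin d.\tag{14}$$

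*The contacts.* Call a contact *lower* if $d=-\pi/2$ and *upper* if $d=\pi/2$. At either kind $\dot d=0$, so
$$M=r^2,\qquad \dot r^2=e+\kappa^2r^2>0.$$
Near a lower contact $M$ is nondecreasing. If $\dot r<0$ there, (14) would give $\dot d<0$ just afterwards, contrary to $d\ge-\pi/2$. Thus $\dot r>0$ at lower contacts. In the same way $\dot r<0$ at upper contacts.

If an interval $(0,t')$ is free of contacts, then $M=0$ and $\dot d=1$ on it, so $t'$ is not a contact. Hence either contacts accumulate at $0$ or there are none. In the second case $\zeta$ is a multiple of $\sin kt$, $T_0=\pi/k$, and $d$ increases by $\pi/k>\pi$, which is impossible. So contacts accumulate at $0$, and likewise at $T_0$.

Since $\dot\zeta\neq0$ at the ends, we have $\dot r>0$ near $0$ and $\dot r<0$ near $T_0$. The contacts near $0$ are therefore lower and those near $T_0$ are upper. Consequently there are a lower contact $t_1$ and an upper contact $t_2>t_1$ with no contact between them.

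*The length.* Normalize $\zeta$ so that $r(t_1)=1$. Then $M=1$ on $[t_1,t_2]$, and so $r(t_2)=1$. Since $\dot r(t_1)=\sqrt{e+\kappa^2}>\kappa$, this derivative equals $\sigma(\beta_1)$ for some $\beta_1\in(0,\pi/2)$. On $[t_1,t_2]$ the function $\zeta$ is thus a rotated translate of $\zeta_{\beta_1}$. By Lemma 5.1 there is an integer $j\ge0$ such that
$$t_2-t_1=a(\beta_1)+j\pi/k,\qquad \pi=d(t_2)-d(t_1)=a(\beta_1)-\beta_1+j(\pi/k-\pi).$$
In particular $a(\beta_1)-\beta_1\le\pi$. So (7) has a root $\beta\le\beta_1$, and $k>k_*$.

If $j=0$, then $\beta_1=\beta$. If $j\ge1$, then $t_2-t_1>\pi/k>a(\beta)$. In both cases $t_2-t_1\ge a(\beta)$. Finally, (13) gives $\dot r^2\le e+\kappa^2r^2$, and $e=\kappa^2/\sinh^2\kappa b(\beta_1)$ by (11). Therefore each of $t_1$ and $T_0-t_2$ is at least
$$\int_0^1\frac{dr}{\sqrt{e+\kappa^2r^2}}=b(\beta_1)\ge b(\beta).$$
Thus $T_0\ge a(\beta)+2b(\beta)=\tau(k)$, and the lemma is proved.

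In particular, every compactly supported $\zeta\in H^1(\mathbb R)$ with $\operatorname{Re}(\zeta e^{-it})\ge0$ satisfies
$$\int|\dot\zeta|^2dt\ge k_*^2\int|\zeta|^2dt,$$
and by Lemma 5.2 the constant is the best possible.

## 6. Proofs of Theorems 3.1 and 3.2.

A change of the unit of time in (4) reduces both theorems to the case $\omega=1$.

For Theorem 3.1, suppose $T>\tau(k)$. By continuity there is $k'\in(k_*,k)$ with $\tau(k')<T$. Take $r,\theta$ from Lemma 5.2 for $k'$, and extend $n$ as in §2. Put
$$\eta(t)=r(t)\,n(\theta(t)),\qquad 0\le t\le\tau(k'),$$
and $\eta=0$ afterwards. The angle between $n(\theta(t))$ and $n(t)$ is at most $|\theta(t)-t|\le\pi/2$, so $\eta$ is admissible. Also $|\dot\eta|^2\le\dot r^2+r^2\dot\theta^2$. Hence
$$J(\eta)\le(k'^2-k^2)\int r^2dt<0,$$
and by Lemma 4.1 the arc $a_0$ is not a weak minimum.

For Theorem 3.2, write $n=e^{i\Theta(t)}$. After a reflection we may assume $\dot\Theta\ge1$. Let $\eta$ be non-null and admissible, and let $U$ be a component of $\{\eta\ne0\}$. On $U$ write $\eta=re^{i\theta}$ with $|\theta-\Theta|\le\pi/2$. For $t<s$ in $U$,
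$$\int_t^s|\dot\theta|\ge\Theta(s)-\Theta(t)-\pi\ge s-t-\pi.\tag{15}$$
In the manner of McShane's extension formula, define
$$\tilde\theta(t)=\sup_{s\in U}\Big(s-\frac\pi2-\Big|\int_t^s|\dot\theta|\Big|\Big).$$
The choice $s=t$ gives $\tilde\theta\ge t-\pi/2$, and (15) gives $\tilde\theta\le t+\pi/2$. The increment of $\tilde\theta$ over any interval is at most the integral of $|\dot\theta|$ over it, in absolute value.

So $\zeta=re^{i\tilde\theta}$ lies in the uniformly turning half plane and vanishes at the ends of $U$. Moreover $|\zeta|=|\eta|$ and $|\dot\zeta|\le|\dot\eta|$. Since $U$ is shorter than $\tau(k)$, Lemma 5.3 yields $\int_U|\dot\eta|^2>k^2\int_U|\eta|^2$. Summing over $U$ gives $J(\eta)>0$, and Lemma 4.1 completes the proof.

## 7. Proof of Theorem 3.3.

We use the following result.

**LEMMA 7.1** (Nazarov; see [5]). *There is an absolute constant $c_1>0$ such that a closed curve in $\mathbb R^N$ whose convex hull contains a ball of radius $\delta$ has length at least $c_1\delta N^{3/2}$.*

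To prove (a) we may take $k=1$ and $T>\pi$. Then $\omega>0$, by Theorem 3.1. Put
$$T_1=\min(T,2\pi),\qquad \delta=\frac{8\pi\omega}{c_1N^{3/2}},\qquad \epsilon=4\delta^2\omega^2.$$
Thus $\epsilon$ is a fixed multiple of $\omega^4/N^3$. Choose $c$ so small that $\omega\le cN^{3/4}$ implies $\delta\le\frac12$ and $\epsilon\le\frac12$.

The extended curve $n$ on $[0,T_1]$, traversed forward and back, has length at most $4\pi\omega$. By Lemma 7.1 its convex hull does not contain the ball of radius $\delta$ about $0$. By separation there is a unit vector $v$ with $v\cdot n(t)\ge-\delta$ on $[0,T_1]$. The unit vector
$$u=\frac{v+\delta n}{|v+\delta n|}$$
then satisfies $u\cdot n\ge0$ and $|\dot u|\le2\delta\omega$.

Apply Lemma 4.1 to $\eta=\sin(\pi t/T_1)\,u$, extended by zero. We obtain $1\le(\pi/T_1)^2+\epsilon$. Hence
$$T_1\le\pi(1-\epsilon)^{-1/2}\le\pi(1+\epsilon)<2\pi.$$
So $T=T_1$, and (a) follows.

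For (b) we let the normal rotate rapidly in one plane while making small excursions in all other coordinate directions. A tour of the coordinate directions is also the standard example showing that Lemma 7.1 is sharp.

**LEMMA 7.2.** *For each $N\ge2$ there is a smooth unit vector $n(t)$ of period $1$, with $|\dot n|\le C_1N^{3/4}$ and $C_1$ absolute, such that*
$$\int_0^1|\eta|^2dt\le3\int_0^1|\dot\eta|^2dt\tag{16}$$
*for every $\eta\in H^1(0,1)$ with $n\cdot\eta\ge0$.*

*Proof.* Let $q=\lceil N^{1/4}\rceil$, and divide $[0,1]$ into $q^3$ equal intervals $I_j$. Distribute the indices $1,\dots,N-2$ among these intervals, at most $q$ to each. Divide the first quarter of each $I_j$ into $q$ equal cells, and give each index assigned to $I_j$ its own cell.

Fix a smooth function $g$ of compact support in $(0,1)$ which takes both values $1$ and $-1$. Let $g_l$ be $g$ transplanted affinely to the cell of the index $l$. Put
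$$\nu(t)=\big(\cos2\pi q^3t,\ \sin2\pi q^3t,\ q^{-1}g_1(t),\dots,q^{-1}g_{N-2}(t)\big),\qquad n=\nu/|\nu|,$$
and extend periodically. The cells are disjoint and have length $1/(4q^4)$, and $|\nu|\ge1$. So
$$|\dot n|\le|\dot\nu|\le(2\pi+4\max|\dot g|)\,q^3\le C_1N^{3/4}.$$

Write $\eta=(u,w)\in\mathbb R^2\times\mathbb R^{N-2}$. All the $g_l$ vanish at the initial points of the four quarters of $I_j$. At those points the constraint says in turn that $u_1\ge0$, $u_2\ge0$, $u_1\le0$, $u_2\le0$. So each component of $u$ has a zero in $I_j$, and
$$U_j^2\equiv\max_{I_j}|u|^2\le q^{-3}\int_{I_j}|\dot u|^2dt.\tag{17}$$

Let $l$ be assigned to $I_j$. Where $g_l=1$ the constraint gives $w_l\ge-qU_j$, and where $g_l=-1$ it gives $w_l\le qU_j$. Hence $|w_l|\le qU_j$ at some point, and
$$\int_0^1w_l^2\,dt\le2q^2U_j^2+2\int_0^1\dot w_l^2\,dt.$$
Each $j$ occurs for at most $q$ indices. Summing and using (17), we find
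$$\int|w|^2\le2\int|\dot u|^2+2\int|\dot w|^2.$$
Also (17) gives $\int|u|^2\le\int|\dot u|^2$. This proves (16).

Now take the wall (5) with normal $n(2kt)$. Extend an admissible $\eta$ by zero and apply (16), rescaled, on each period. This gives $k^2\int|\eta|^2\le\frac34\int|\dot\eta|^2$. Thus $J(\eta)\ge\frac14\int|\dot\eta|^2$, and (b) follows from Lemma 4.1.

We can also verify the value $\sqrt{N-1}$ mentioned in §1. Let $K$ be the identity, and require $n\cdot\eta=0$ along a wall. Choose an orthonormal frame $e_l$ of $n^\perp$ with $\dot e_l=-v_ln$ and $\dot n=\sum v_le_l$. Any smooth $v(t)\in\mathbb R^{N-1}$ can occur, and $|v|=|\dot n|$. For $\eta=\sum w_le_l$,
$$J=\int\big(|\dot w|^2+(v\cdot w)^2-|w|^2\big)dt.$$
Summing over the variations $\sin(\pi t/T)e_l$ shows that $J\ge0$ requires $\omega^2\ge(N-1)(1-\pi^2/T^2)$.

Conversely, if $\omega^2>N-1$, there is a smooth periodic $v_0$ with $|v_0|\le\omega$ such that the mean of $v_0v_0^{\mathsf T}$ is at least $1+\delta$, for some $\delta>0$. For $v(t)=v_0(t/\epsilon)$ an integration by parts gives
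$$\int(v\cdot w)^2\ge(1+\delta)\int|w|^2-O(\epsilon)\int|w||\dot w|.$$
For small $\epsilon$ the form is then positive for every $T$.

## 8. Proofs of Theorems 3.4 and 3.5.

From any point $v$ of the unit sphere there starts a smooth curve of length less than $\pi+\epsilon/j$ whose convex hull has $0$ in its interior. It suffices to go almost to $-v$ and then visit the vertices of a small spherical simplex surrounding $-v$. Choose such curves $\Gamma_1,\dots,\Gamma_j$, each starting where the preceding one ends.

Let $s_1,\dots,s_j$ be the points of division in Theorem 3.4(a). For large $r$, let $n_r$ traverse $\Gamma_l$ smoothly once while $|t-s_l|\le1/r$, and be stationary at other times. Then $\int|\dot n_r|<\pi j+\epsilon$.

Suppose that each $n_r$ admitted a variation $\eta_r$ with $\int|\eta_r|^2=1$ and $J(\eta_r)\le0$. These variations are bounded in $H^1_0$. A subsequence converges weakly and uniformly to a non-null $\eta$ with $J(\eta)\le0$. By uniform convergence, $\eta(s_l)$ has nonnegative inner product with every point of $\Gamma_l$, and so $\eta(s_l)=0$. But then $J(\eta)>0$ by hypothesis. Hence some $n_r$ makes $J$ positive, and (a) follows from Lemma 4.1.

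For (b), divide $[0,T]$ into $j$ equal intervals, each longer than $\pi/k$. Suppose that the curve $n$ had length at most $\pi$ on one of them. Its midpoint $v$ with respect to arc length would satisfy $v\cdot n\ge0$ on that interval. A half sine wave on the interval, multiplied by $v$, would be admissible and make $J$ negative. This contradicts Lemma 4.1 and proves Theorem 3.4.

It remains to prove Theorem 3.5. Minimizing with respect to $p$ shows that $W_x=L_p$ along $a_0$. Let $\xi$ be smooth, and suppose that one of the arcs $x_0\pm\epsilon\xi$ satisfies (1) on $[s,t]$ for all small $\epsilon>0$. Integrate $L\ge W_t+W_x\cdot p$ along that arc and expand in $\epsilon$. The terms of order zero cancel, and those of order one cancel by (i). There remains
$$J_{[s,t]}(\xi)\ge\big[\xi\cdot W_{xx}\xi\big]_s^t,\tag{18}$$
where $J_{[s,t]}$ is the integral (3) taken over $[s,t]$. This inequality is the same for both signs.

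Now let $\xi$ be any smooth function vanishing at $0$ and $T$. With $Z$ as in §4, choose disjoint neighborhoods $V^\alpha$ of the sets $S^\alpha$ in $[0,T]$, each a finite union of closed intervals on which $\psi^\alpha_x\cdot Z<0$. Put $\xi_\delta=\xi+\delta Z$. By Sard's theorem there are arbitrarily small $\delta$ for which every $\psi^\alpha_x\cdot\xi_\delta$ has only finitely many zeros in $V^\alpha$.

These zeros and the end points of the $V^\alpha$ cut $[0,T]$ into finitely many open intervals. On any compact subinterval of one of them, one of the arcs $x_0\pm\epsilon\xi_\delta$ satisfies (1) for small $\epsilon$. So (18) holds there for $\xi_\delta$. By continuity and addition it holds on $[0,T]$. Letting $\delta\to0$ gives $J\ge0$ at $\xi$, and the theorem follows by density.
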